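# The Worst-Case Error Floor of KL-Regularized Optimal Transport Swarm Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the Optimal Transport planner of Pascual, Huang and Martínez steers a swarm density when its terminal penalty is a Kullback–Leibler divergence of weight $1/\varepsilon$. The commanded speed is at most $1$, and the disturbance and the target have combined speed at most $u\le 1$. On every compact convex domain of diameter $D$ in dimension $d\ge2$, we prove that the largest asymptotic $1$-Wasserstein error, over all targets and inputs, lies between $D\big(\tfrac{u}{2-u}\big)^2$ and this value plus $\varepsilon D^2/4$. Hence the small-$\varepsilon$ limit $Du^2$ of the known bound can be improved by exactly the factor $(2-u)^2$. On thin boxes, the lower bound is approached by equilibria with a smooth steady disturbance and a smooth positive target. In a disc, a suitable rigidly rotating target causes a lag of order $u^2$ without any disturbance. Finally, for the uniform target on a cube, with steady disturbances, small $u$ and $\varepsilon\le1$, the worst-case error is $\Theta(\varepsilon u)+e^{-\Theta(1/u)}$.

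## I. Introduction

A large swarm can be steered by a feedback law that compares its density with a target and returns a velocity field. In practice the target moves, and the agents do not realize the command exactly. Stability theory bounds the resulting error from above, but it does not say how much of that error can be tuned away. We study this question for a recent Optimal Transport (OT) planner.

The robustness of density feedback can be measured in Wasserstein metrics through distributional input-to-state stability [2] or its incremental version [3]. Ultimate bounds for moving targets appear in [4]. The closest work is that of Pascual, Huang and Martínez [1]. Their planner commands the velocity $-\nabla\phi$, where the $1$-Lipschitz potential $\phi$ solves a Kantorovich dual regularized by a terminal penalty. Take the penalty $\varepsilon^{-1}\mathrm{KL}$, a target satisfying a logarithmic Sobolev inequality (LSI) with constant $\alpha$, and a disturbance and target motion of combined speed at most $u$. The stability theorem of [1] then gives

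$$\limsup_{t\to\infty}W_1(\rho_t,\rho_t^*)\le s+D\sqrt{\varepsilon s/2},\qquad s=\Big(D+\frac{\varepsilon}{2\alpha}\Big)u^2. \tag{1}$$

The optimal value of this planner is the Lipschitz-regularized divergence of [5], [6], and the unperturbed closed loop is the gradient flow of [7]. We know of no published lower bound for the perturbed flow.

The right side of (1) tends to $Du^2$ as $\varepsilon\to0$. One might take this floor for an artifact of the proof, since for $u<1$ the agents are faster than the disturbance and the target together.

In this work, we show that the floor is real in dimension $d\ge2$, and we compute it.

- Its worst-case value over all targets and inputs is exactly $D(u/(2-u))^2$ (Theorems 5.1 and 5.3). The upper bound needs no LSI. On thin boxes, the matching examples satisfy the hypotheses of [1].
- In a disc of radius $R$ and without disturbance, a rigidly rotating target can cause a lag arbitrarily close to $Ru^2/(4+2u^2)$, for every $\varepsilon$ (Theorem 6.1). This target satisfies an LSI but vanishes on part of the disc.
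- For the uniform target on a cube and small steady disturbances, the floor drops to $e^{-\Theta(1/u)}$. For a suitable disturbance, no solution avoids it (Theorem 7.1).

The obstruction is that a gradient command cannot cancel circulation. A weak disturbance lifts agents along a long, gentle slope of $\phi$, and they return along a short, steep one. There the Lipschitz constraint is active, so strengthening the penalty cannot increase the command.

## II. Notation

The domain $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. A density is an absolutely continuous probability measure on $\Omega$. We write $\mathrm{Lip}_1$ for the $1$-Lipschitz functions and $\|\cdot\|_p$ for the Lebesgue $L^p$ norm. The distance $W_1(\rho,\sigma)$ is the least value of $\int|x-y|\,d\gamma$ over couplings $\gamma$, and it equals $\max_{\phi\in \mathrm{Lip}_1}\int\phi\,d(\rho-\sigma)$ [8]. Polar coordinates are $(r,\theta)$, with unit vectors $e_r,e_\theta$. Throughout,

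$$g(u):=\Big(\frac{u}{2-u}\Big)^2 .$$

## III. Preliminaries

This section collects the facts used later. Lemmas 3.2 and 3.4 are largely contained in [1] and [5]–[7]. We include proofs because we need them for weak solutions and for targets that may vanish.

**Definition 3.1 (Planner).** For densities $\rho,\rho^*$ and $\varepsilon>0$, let

$$V:=\max_{\phi\in\mathrm{Lip}_1}J(\phi),\qquad J(\phi):=\int\phi\,d\rho-\frac1\varepsilon\log\int e^{\varepsilon\phi}d\rho^*. \tag{2}$$

The *intermediate state* of $\phi$ is the density $\sigma\propto e^{\varepsilon\phi}\rho^*$. •

This is the regularized dual of [1] for the KL penalty. By the equality case of Hölder's inequality, two maximizers differ by a constant $\rho^*$-a.e. The command is therefore unambiguous when $\rho\ll\rho^*$, which holds for every solution we construct.

**Lemma 3.2 (Optimality).** *A function $\phi\in\mathrm{Lip}_1$ maximizes (2) if and only if*

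$$\int\phi\,d(\rho-\sigma)=W_1(\rho,\sigma). \tag{3}$$

*In that case, let $\gamma$ be an optimal coupling of $\rho$ and $\sigma$, and put $M=\{|\nabla\phi|=1\}$, $m=\rho(M)$ and $K=\mathrm{KL}(\sigma\|\rho^*)$. Then:*

*(i) For $\gamma$-a.e. $(x,y)$, we have $\nabla\phi(x)=\nabla\phi(y)$, and $x=y$ unless $x,y\in M$. Thus $\rho=\sigma$ off $M$, $\sigma(M)=m$, and $W_1(\rho,\sigma)\le Dm$.*

*(ii) $V=W_1(\rho,\sigma)+K/\varepsilon$, and $K\le\varepsilon^2D^2/8$.*

*(iii) $V\le W_1(\rho,\rho^*)\le W_1(\rho,\sigma)+D\sqrt{K/2}\le V+\varepsilon D^2/8$.*

*Proof.* The functional $J$ is concave, and its derivative at $\phi$ in the direction $\psi-\phi$ is $\int(\psi-\phi)\,d(\rho-\sigma)$. This gives the criterion (3).

By (3), $\phi(x)-\phi(y)=|x-y|$ holds $\gamma$-a.e. By absolute continuity, $\phi$ is differentiable at both points $\gamma$-a.e. If $x\ne y$, then $\phi$ has slope one on the segment joining them, so both gradients equal $(x-y)/|x-y|$. This proves (i).

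Put $\Lambda(s)=\log\int e^{s\phi}d\rho^*$. Then

$$K=\varepsilon\int\phi\,d\sigma-\Lambda(\varepsilon)=\int_0^\varepsilon s\Lambda''(s)\,ds .$$

Since $\Lambda''$ is a variance of $\phi$, it is at most $D^2/4$. This proves (ii).

The three inequalities in (iii) follow in turn from Jensen's inequality, Pinsker's inequality, and $D\sqrt{K/2}\le K/\varepsilon+\varepsilon D^2/8$. ∎

**Definition 3.3 (Solution).** Let $v,v^*$ be bounded measurable fields. A solution consists of weakly continuous curves of densities $\rho_t,\rho_t^*$ and a measurable choice $\phi_t$ of maximizers of (2) such that

$$\partial_t\rho+\nabla\cdot\big(\rho(v-\nabla\phi)\big)=0,\qquad \partial_t\rho^*+\nabla\cdot(\rho^*v^*)=0. \tag{4}$$

The equations are tested against all of $C^1(\Omega)$, which encodes the no-flux condition. By mollification, Lipschitz test functions are also allowed. An *equilibrium* is a time-independent solution with $v^*=0$. •

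**Lemma 3.4 (Energy Identity).** *Along a solution, $V$ is Lipschitz in time, and for a.e. $t$,*

$$\dot V=\int\nabla\phi\cdot(v-\nabla\phi)\,d\rho-\int\nabla\phi\cdot v^*\,d\sigma. \tag{5}$$

*Proof.* By (4), the functions $t\mapsto J_t(\psi)$ are Lipschitz uniformly in $\psi\in\mathrm{Lip}_1$. Hence so is $V$. Almost every $t$ is a point of differentiability of $V$ and a Lebesgue point of both fluxes in (4), viewed as maps into $L^1(\Omega)$. At such a $t$, the function $s\mapsto J_s(\phi_t)$ is differentiable, with derivative equal to the right side of (5). It lies below $V$ and touches it at $s=t$, so the two derivatives agree. ∎

Section VII also uses two published results.

**Lemma 3.5 (Projection and Truncation).** *On the unit cube, the following hold with a constant $C_0=C_0(d)$.*

*(i) If $\nabla\zeta_0$ is the $L^2$ projection of $v$ onto gradients, then $\|\nabla\zeta_0\|_p\le C_0\,p\,\|v\|_\infty$ for $2\le p<\infty$.*

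*(ii) For $\zeta_0\in H^1$ and $\lambda>0$, there is $\zeta$ with $\|\nabla\zeta\|_\infty\le C_0\lambda$ and*

$$\|\nabla\zeta-\nabla\zeta_0\|_2^2\le C_0\int_{\{|\nabla\zeta_0|>\lambda\}}|\nabla\zeta_0|^2dx .$$

Part (i) is the Calderón–Zygmund bound for double Riesz transforms [9, Ch. II], transferred to the torus [10, Ch. VII] and applied to the reflected field. Part (ii) is [11, Prop. A.1].

## IV. Problem formulation

We work with the macroscopic closed loop (4) of [1]. The disturbance $v$ is the velocity mismatch left by the low-level controller. We assume

$$\|v\|_\infty+\|v^*\|_\infty\le u\le1. \tag{6}$$

Our goal is to compute

$$\Gamma_\varepsilon(u):=\sup\ \limsup_{t\to\infty}W_1(\rho_t,\rho_t^*),$$

where the supremum runs over all inputs satisfying (6) and all solutions of (4).

The analysis in [1] needs only a mean-square bound on the inputs. Such a bound allows a disturbance that simply overpowers a small fraction of the agents. For $u<1$, condition (6) excludes this, so lower bounds under (6) are stronger.

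We do not address existence of solutions for arbitrary data. Every lower bound on a worst-case error below is witnessed by a solution that we construct.

## V. Exact Floor under Bounded Mismatch

### A. Upper bound

We keep the Lyapunov functional of [1] and estimate its derivative pointwise.

**Theorem 5.1.** *Under (6), every solution satisfies*

$$W_1(\rho_t,\rho_t^*)\le e^{-\lambda t}W_1(\rho_0,\rho_0^*)+Dg(u)+\frac{\varepsilon D^2}{4},\qquad\lambda=\frac{(2-u)^2}{4D}.$$

*Proof.* By Lemma 3.2(i), $|\nabla\phi|$ has the same law under $\rho$ and $\sigma$. Hence (5) gives

$$\dot V\le\int\big(u|\nabla\phi|-|\nabla\phi|^2\big)d\rho=\frac{u^2}{4}-\int\Big(|\nabla\phi|-\frac u2\Big)^2d\rho\le\frac{u^2}4-\Big(1-\frac u2\Big)^2m .$$

Lemma 3.2 also gives $V\le Dm+\varepsilon D^2/8$. Therefore

$$\dot V\le-\lambda\big(V-Dg(u)-\varepsilon D^2/8\big).$$

Grönwall's inequality and Lemma 3.2(iii) finish the proof. ∎

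The last term does not vanish with $u$, so (1) can be the better bound when $\varepsilon$ is fixed and $u$ is very small.

### B. Matching equilibria

The proof above shows what an extremal example must look like. A fraction $g(u)$ of the swarm must see slope $1$ and lie almost a diameter from its destination. The rest must see slope $u/2$. We design the potential first and recover the target from it.

**Lemma 5.2.** *Let $\phi\in\mathrm{Lip}_1$ and densities $\rho,\sigma$ satisfy (3). For any $\varepsilon>0$, put $\rho^*\propto e^{-\varepsilon\phi}\sigma$. Then $\phi$ maximizes (2), and $W_1(\rho,\rho^*)\ge W_1(\rho,\sigma)$. If $\rho(v-\nabla\phi)$ is divergence-free with no boundary flux, then $\rho$ is an equilibrium.*

*Proof.* The intermediate state of $\phi$ is $\sigma$, so Lemma 3.2 gives the first two claims. The last one is (4). ∎

**Theorem 5.3.** *Let $d\ge2$, $0<u\le1$, $\mu<g(u)$ and $D>0$. There are a box of diameter $D$, a smooth steady field $v$ with $\|v\|_\infty\le u$, and a smooth positive density $\rho$ with the following property. For every $\varepsilon>0$, $\rho$ is an equilibrium for some smooth positive target $\rho^*$ with $W_1(\rho,\rho^*)\ge\mu D$. These targets satisfy an LSI uniformly in $\varepsilon\le1$.*

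*Moreover, on every domain $\Omega$ of dimension $d\ge2$,*

$$Dg(u)\le\Gamma_\varepsilon(u)\le Dg(u)+\varepsilon D^2/4. \tag{7}$$

*Proof.* We work on $Q=[0,L]\times[-2,2]$, with coordinates $(x,y)$, and let $L\to\infty$. Since $g$ is continuous, it suffices to take $u<1$ and to produce a field with $\|v\|_\infty\le u+1/L$. Set

$$c=\frac{u}{\sqrt{4-u^2}},\qquad\eta=\frac{u-c}{2},\qquad\delta=L^{-3},\qquad H=\sqrt L .$$

Then $u/2<c<u$, $c^2<1/3$ and $c/\sqrt{1+c^2}=u/2$. Implied constants depend only on $u$.

*Step 1: the potential.* Fix a smooth even function $k_0$ that vanishes outside $(-1,1)$, decreases strictly on $[0,1]$, and satisfies $k_0(s)+k_0(1-s)=1$ on $[0,1]$. Define

$$k(s)=\delta+(1-2\delta)\sum_{n\in\mathbb Z}k_0\Big(\frac{s-2cn}{\delta}\Big),\qquad T(s)=\int_0^sk .$$

Then $\delta\le k\le1-\delta$, and $T(s)=O(\delta L)$ for $|s|\le L+2$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $[-\frac12,\frac32]$, with $\{\beta=1\}=[-\frac14,\frac54]$. Being nonnegative, it satisfies $\beta'^2\le2\|\beta''\|_\infty\beta$. Put

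$$\Phi(x,y)=x-\beta(y)\big[T(x-cy)+T(x+cy)\big].$$

With $a=k(x-cy)$, $b=k(x+cy)$ and $s=a+b$, we have on $Q$

$$\Phi_x=1-\beta s,\qquad\Phi_y=c\beta(a-b)+O(\delta L\sqrt\beta).$$

Since $|a-b|\le\min(s,2-s)$, we have $(a-b)^2\le s(2-s)$. Also $s(2-s)\ge2\delta$. Hence, for large $L$,

$$1-|\nabla\Phi|^2\ge\beta\big[(1-2c^2)s(2-s)-O(\delta^2L^2)\big]\ge0,\qquad|\Phi_y|\le c+\eta .$$

Let $F$ be smooth, with $0\le F'\le1$, $F'=1$ on $[2,L-2]$, and $F'=0$ outside $(1,L-1)$. Set $\phi=F\circ\Phi$. Then $\phi\in\mathrm{Lip}_1$ and $|\phi_y|\le c+\eta$. Moreover, $\phi$ is constant near each of the sides $x=0$ and $x=L$, and it equals $F(x)$ wherever $\beta=0$.

We next identify $N=\{\Phi_x=0\}\subset\mathbb R^2$. Let $\xi_\pm$ be the distance from $x\pm cy$ to $2c\mathbb Z$. The inequality $s>1$ requires both $\xi_\pm<\delta$, so $y$ must be within $\delta/c$ of an integer. There $\beta$ is $0$ or $1$. It follows that

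$$N=\{\beta=1\}\cap\{k_0(\xi_+/\delta)+k_0(\xi_-/\delta)=1\}.$$

Thus $N$ consists of the lines $x\pm cy\in2c\mathbb Z$ within the strip $\{\beta=1\}$, with each crossing replaced by the boundary of a small rhombus $\{\xi_++\xi_-\le\delta\}$. The crossings are the points $(2cn,0)$ and $(2cn+c,1)$, and the lines join them in a zigzag. In particular,

$$N_0:=Q\cap\big(N\cup\{x=0\}\cup\{x=L\}\big)$$

is polygonally connected, and $|\nabla\phi|\le c+\eta$ on it.

*Step 2: every point lies on a loop.* Call a Lipschitz path $p(t)$ in $Q$ *admissible* if $|\dot p+\nabla\phi(p)|\le u$ a.e. Since $c+2\eta=u$, the following moves are admissible:

- (M1) any motion at speed $\eta$ within $\{|\nabla\phi|\le c+\eta\}$;
- (M2) $\dot y=0$ and $\dot x=-\phi_x-\eta\operatorname{sgn}\Phi_x$, which has speed at least $\eta$ off $N$;
- (M3) $\dot y=\eta$ and $\dot x=-\phi_x$.

A point of $Q\setminus N_0$ lies on a horizontal segment that meets $N_0$ exactly at its endpoints. Traverse this segment by (M2) and return within $N_0$ by (M1). Points of $N_0$ are constant loops. So every point of $Q$ lies on a closed admissible path.

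*Step 3: the main loop.* Start at $(L,-1)$ and reach $(L-2,-1)$ by (M2). Descend to $(L-2-H,-1)$ with velocity $-(1-u)e_1$. This is admissible because $\nabla\phi=e_1$ there, and it takes time $H/(1-u)$.

Next use (M3) until $y=\frac12$, then (M2) until $N$ is reached, then (M1) until a rhombus is reached. This takes time $O(1)$ and ends at $x=L-H+O(1)$.

Now climb the zigzag up to the first rhombus with $x\ge L-4$. Consider a leg with direction $\tau=(c,1)/\sqrt{1+c^2}$; the other legs are mirror images. Within horizontal distance $\delta$ of the leg, and away from $O(\delta)$-neighborhoods of its ends, we have $b=\delta$. There

$$\nabla\phi=(1-2\delta-q,\ cq),\qquad q:=a-\delta .$$

On the leg itself $q=1-2\delta$. Step horizontally, by at most $\delta$, to a parallel line on which $q=1/(1+c^2)$. On that line,

$$\nabla\phi=\tfrac u2\,\tau-2\delta e_1 .$$

By convexity of the norm, $|\nabla\phi|\le c$ during the step, so the step is a move (M1). Follow the parallel line with the admissible velocity $(\frac u2-2\delta)\tau$. Then step back and pass around the next rhombus by (M1).

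Each leg raises $x$ by $c$ and takes time

$$\frac{\sqrt{1+c^2}}{u/2}+O(\delta)=\frac{4c}{u^2}+O(\delta).$$

Finally, return to $(L,-1)$ within $N_0$ in time $O(1)$. The fraction of the period spent on the descent along $y=-1$ is

$$\frac{H/(1-u)}{H/(1-u)+4H/u^2+O(1)}=g(u)+o(1). \tag{8}$$

*Step 4: from loops to a steady density.* We superpose loops to form a divergence-free flux, a standard device [12]. Even reflection in the sides of $Q$ extends $\phi$ smoothly to a torus made of four copies of $Q$. Take $r\le\frac14$ with $r\|\nabla^2\phi\|_\infty\le1/L$. Let $\omega$ be a mollifier that is positive exactly on the open ball of radius $r$. To an admissible loop of period $P$ associate

$$\rho=\frac1P\int_0^P\omega(\cdot-p(t))\,dt,\qquad j=\frac1P\int_0^P\dot p(t)\,\omega(\cdot-p(t))\,dt .$$

Closedness and admissibility of the loop give

$$\nabla\cdot j=0,\qquad|j+\rho\nabla\phi|\le(u+1/L)\rho. \tag{9}$$

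Both properties are preserved by positive combinations and by the reflections.

By Step 2 and compactness, the open $r$-neighborhoods of finitely many loops cover $Q$. Give these loops positive weights of total $1/L$, and give the main loop weight $1-1/L$. Sum the resulting pair over its four reflected images and restrict to $Q$.

We obtain a smooth positive probability density $\rho$ and a smooth flux $j$ satisfying (9). By symmetry, $j$ has no normal component on $\partial Q$. Define $v=\nabla\phi+j/\rho$. Then $|v|\le u+1/L$ and $\rho(v-\nabla\phi)=j$.

*Step 5: the target.* Choose a smooth $\chi$ with $0\le\chi\le1-1/L$, supported in $[L-4-H,L-2]\times[-\frac32,-\frac12]$ and equal to $1-1/L$ on $[L-3-H,L-3]\times[-\frac54,-\frac34]$. By (8), $\int\chi\,d\rho\ge g(u)-o(1)$.

Obtain $\sigma$ from $\rho$ by translating the portion $\chi\rho$ by $-\ell e_1$, where $\ell=L-6-H$. Then $\sigma$ is smooth and positive. The potential drops by exactly $\ell$ along each displacement, so $\int\phi\,d(\rho-\sigma)$ equals the cost of this transport. Hence (3) holds, and

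$$W_1(\rho,\sigma)=\ell\int\chi\,d\rho\ge\big(g(u)-o(1)\big)L .$$

Lemma 5.2 supplies the target. For $\varepsilon\le1$ it lies between two fixed positive constants, which gives a uniform LSI [13, Ch. 5].

*Step 6: other domains.* For $d>2$, extend the data to $Q\times[-2,2]^{d-2}$ independently of the new coordinates, and normalize. This box has diameter $L+o(L)$. A dilation by $\lambda$, with $\phi$ replaced by $\lambda\phi(\cdot/\lambda)$, preserves speeds and multiplies $W_1(\rho,\sigma)$ by $\lambda$. Applying Lemma 5.2 after the dilation proves the first claim.

The interior of a general $\Omega$ contains segments of length arbitrarily close to $D$, and hence all sufficiently thin boxes around such a segment. Extend $\rho$, $\sigma$ and $v$ by zero outside the box. Extend $\phi$ by composing it with the nearest-point projection onto the box. Lemma 5.2 gives the lower bound in (7), and Theorem 5.1 gives the upper bound. ∎

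**Remark 5.1 (Dimension).** Such equilibria do not exist for $d=1$ and $u<1$. A steady flux on an interval vanishes, so $\phi'=v$ holds $\rho$-a.e. Then $m=0$, and Lemma 3.2 gives $W_1(\rho,\rho^*)\le\varepsilon D^2/4$. •

## VI. Lag behind a Slowly Rotating Target

We now show that target motion alone produces a quadratic floor. The motion is a rigid rotation, as in the simulations of [1].

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^2$ be a disc of radius $R$, let $0<u\le1$, and let $\mu<u^2/(4+2u^2)$. For every $\varepsilon>0$, there are a target rotating rigidly at angular speed $u/R$ and a solution with $v=0$ such that*

$$W_1(\rho_t,\rho_t^*)\ge\mu R\qquad\text{for all }t\ge0.$$

*The target vanishes on part of the disc and satisfies an LSI uniformly in $\varepsilon\le1$.*

*Proof.* By scaling, take $R=1$. Put $w=ur\,e_\theta$. We will construct $\phi,\rho,\sigma$ satisfying (3) and $\nabla\cdot(\rho(w-\nabla\phi))=0$, with $\rho$ supported in the open disc. Take $\rho^*$ from Lemma 5.2 and rotate all these functions clockwise at angular speed $u$. The result solves (4) with $v=0$ and $v^*=-w$.

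*Step 1: a closed curve.* Let $n$ be large, $\Theta=2\pi/n$ and $r_0=1-1/n$. The descending curve $r=r_0-\theta/u$ meets the ascending spiral $r=r_0e^{u(\theta-\Theta)/2}$ transversally at one angle $\theta_1\in(0,\Theta)$.

Choose a closed interval $I\subset(0,\theta_1)$ of length $(1-1/n)\theta_1$. Let $S$ be the union of the sectors $\theta\in I+\Theta\mathbb Z$. Take a smooth $\Theta$-periodic $\beta\ge0$ that vanishes exactly at these angles, and put

$$\phi_0=r\big(1-\kappa\beta(\theta)\big),\qquad b_0=w-\nabla\phi_0 .$$

Since $\beta'^2\le2\|\beta''\|_\infty\beta$, for small $\kappa>0$ we have

$$|\nabla\phi_0|^2=(1-\kappa\beta)^2+\kappa^2\beta'^2\le1-\kappa\beta .$$

For $\kappa=0$ the descending curve is an orbit of $b_0$. For small $\kappa>0$, follow the orbit of $b_0$ from $(r_0,0)$ until it meets the spiral, and then follow the spiral to $(r_0,\Theta)$. Repeating this $n$ times gives a closed curve on which $r=1-O(1/n)$. Its corners lie outside $S$.

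We claim that its counterclockwise unit tangent $\tau$ satisfies

$$b_0\cdot\tau>0\ \text{ everywhere},\qquad|w-(b_0\cdot\tau)\tau|<1\ \text{ outside }S, \tag{10}$$

and that the same holds for all intermediate directions at the corners. Each such direction is proportional to $e_\theta+te_r$, with $t$ between the slope of $b_0$ and $u/2$. The first inequality follows from $ur-t+O(\kappa)>0$.

For the second, note that $w+\nabla\phi_0$ has slope $1/(ur)+O(\kappa)>u/2$. So $\tau$ lies between the directions of $w-\nabla\phi_0$ and $w+\nabla\phi_0$. The components of these two vectors along the normal $\nu$ therefore have nonpositive product, that is, $(w\cdot\nu)^2\le(\nabla\phi_0\cdot\nu)^2$. Hence

$$|w-(b_0\cdot\tau)\tau|^2=(\nabla\phi_0\cdot\tau)^2+(w\cdot\nu)^2\le|\nabla\phi_0|^2,$$

which proves the claim. The conditions (10) are open, so they survive rounding the corners at a small scale. Call the resulting smooth curve $\Sigma=\{r=r_\Sigma(\theta)\}$.

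*Step 2: a band of closed orbits.* Choose a smooth function $z$ near $\Sigma$ such that $z=0$ and $\partial_rz>0$ on $\Sigma$, and $b_0\cdot\nabla z=0$ near $\Sigma\cap S$. To obtain it, take local first integrals of $b_0$ around the orbit arcs. Glue them to $r-r_\Sigma(\theta)$ with a partition of unity in $\theta$.

Integrating along the gradient lines of $z$, solve

$$\nabla z\cdot\nabla h=\nabla z\cdot b_0\ \text{ near }\Sigma,\qquad h=0\ \text{ on }\Sigma .$$

Then $h$ vanishes near $\Sigma\cap S$, and $h=z\tilde h$ with $\tilde h$ smooth. On $\Sigma$,

$$\nabla\phi_0+\nabla h=\nabla\phi_0+(b_0\cdot\nu)\nu=w-(b_0\cdot\tau)\tau .$$

For small $\eta>0$, take $\psi\in C_c^\infty(\mathbb R)$ with $\psi(t)=t$ near $0$ and $-\eta\le\psi'\le1$. Define

$$\phi=\phi_0+\delta\,\psi(z/\delta)\,\tilde h .$$

For small $\delta$, the correction is supported near a fixed compact subset of $\Sigma\setminus S$. There, up to an error $O(\eta)+O_\eta(\delta)$, the gradient $\nabla\phi$ is a convex combination of $\nabla\phi_0$ and $w-(b_0\cdot\tau)\tau$, evaluated at the nearest point of $\Sigma$. Both have norm uniformly below $1$. Choosing $\eta$ and then $\delta$ small gives $\phi\in\mathrm{Lip}_1$, with $\phi=r$ on $S$.

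Close to $\Sigma$ we have $\phi=\phi_0+h$. So $b=w-\nabla\phi$ is tangent to the level curves of $z$, and it is nonzero by (10). For small $\delta'$, define

$$\rho\propto\frac{|\nabla z|}{|b|}\,\mathbf 1_{\{|z|<\delta'\}} .$$

Then $\rho b$ is a constant multiple of the rotated gradient of a truncation of $z$. It is therefore divergence-free.

*Step 3: the lag.* By the coarea formula, as $\delta'\to0$, the mass $\rho(S)$ tends to the fraction of time that the periodic orbit $\Sigma$ spends in $S$. Let the rounding scale and $\kappa$ tend to zero. The velocity $(b_0\cdot\tau)\tau$ then has radial component $-1$ on the descents. On the spirals its radial component is

$$\frac{(ur-u/2)(u/2)}{1+u^2/4}=\frac{u^2}{4+u^2}+O(1/n).$$

The total descent equals the total ascent. We can therefore arrange that

$$\rho(S)\ge\frac{u^2}{4+2u^2}-O(1/n).$$

Let $\xi\in(0,1)$ be a random variable with mean at most $1/n$ and density $tf(t)$, where $f$ lies between two positive constants. Obtain $\sigma$ by moving a fraction $1-1/n$ of the mass at each $p\in S$ to $\xi p$. Since $\phi(p)-\phi(\xi p)=|p-\xi p|$, condition (3) holds. Moreover, $W_1(\rho,\sigma)\ge\rho(S)-O(1/n)$, which exceeds $\mu$ for large $n$.

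Finally, $\sigma$ lies between two positive constants on the band and on the parts of the sectors inside it, and it vanishes elsewhere. This set is a connected union of finitely many overlapping Lipschitz domains. It therefore supports Sobolev and Poincaré inequalities, and hence an LSI. The LSI passes to $\rho^*$ by bounded perturbation [13, Chs. 5–6]. ∎

**Remark 6.1 (Sharpness).** Theorem 5.1 bounds the asymptotic lag in the disc by $2Rg(u)+\varepsilon R^2$. As $\varepsilon\to0$ and then $u\to0$, the ratio of this bound to that of Theorem 6.1 tends to $2$. We do not determine the exact constant for rigid rotations. •

## VII. Exponentially Small Floor for the Uniform Target

The targets above concentrate on thin sets. We now show that the uniform target also has a floor, and that it is exponentially small for steady disturbances.

**Theorem 7.1.** *Let $d\ge2$, $\Omega=[-\frac12,\frac12]^d$, $\rho^*\equiv1$ and $v^*=0$. There are $c,C,u_0>0$, depending only on $d$, such that the following holds for $0<u\le u_0$ and $0<\varepsilon\le1$. All fields $v$ are time-independent, with $\|v\|_\infty\le u$.*

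*(a) For every $v$, every solution satisfies $\limsup_{t\to\infty} W_1(\rho_t,\rho^*)\le C(\varepsilon u+e^{-c/u})$.*

*(b) For some smooth $v$, there is an equilibrium with $W_1(\rho,\rho^*)\ge c\,\varepsilon u+e^{-C/u}$.*

*(c) For some smooth $v$ independent of $\varepsilon$, every solution satisfies $\limsup_{t\to\infty}W_1(\rho_t,\rho^*)\ge e^{-C/u}$.*

Part (a) combines the relative energy method [14] with the Lipschitz truncation of a Poisson solution, a tool used for transport estimates in [15]. Parts (b) and (c) start from the classical logarithmic example showing that the Helmholtz projection is unbounded on $L^\infty$.

*Proof.* Constants may change from line to line.

*(a)* Let $\nabla\zeta_0$ be the projection of $v$ onto gradients. Apply Lemma 3.5 with $\lambda=1/(20C_0)$ and $p=\lambda/(eC_0u)$. We obtain $\zeta$, normalized to have mean zero, with $|\nabla\zeta|\le1/20$ and

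$$\delta^2:=\|\nabla\zeta-\nabla\zeta_0\|_2^2\le C_0\lambda^{2-p}(C_0pu)^p=C_0\lambda^2e^{-p}.$$

For small $u_0\le 1/20$, this gives $\delta\le Ce^{-c/u}\le u$ and $\|\nabla\zeta\|_2\le2u$.

Since $\sigma\propto e^{\varepsilon\phi}$ and $\varepsilon\le1$, we have $C^{-1}\le\sigma\le C$ and

$$\|\sigma-1\|_\infty\le C\varepsilon,\qquad\|\sigma-1\|_2\le C\varepsilon\|\nabla\phi\|_2,\qquad\|\sigma-1\|_2^2\le CK. \tag{11}$$

The second bound is Poincaré's inequality applied to $\sigma$. The third holds because $\sigma$ is bounded. Define

$$f=\phi-\zeta,\qquad E=\int|\nabla f|^2d\sigma,\qquad U=V-\int\zeta\,d\rho .$$

By (4) and (5), $\dot U=-\int G\,d\rho$, where $G=\nabla f\cdot(\nabla\phi-v)$.

On $M$ we have $|G-1|\le41/400$ and $|\nabla f|\ge19/20$. In particular, $E\ge(19/20)^2m$. By Lemma 3.2(i),

$$\Big|\int G\,d(\rho-\sigma)\Big|\le\frac{41}{200}\,m\le\frac E4 .$$

Since $v-\nabla\zeta_0$ is orthogonal to $\nabla f$, we also have

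$$\int G\,d\sigma=E+\int\nabla f\cdot\nabla(\zeta-\zeta_0)\,dx+\int\nabla f\cdot(\nabla\zeta-v)(\sigma-1)\,dx\ge E-C\sqrt E\,(\delta+\varepsilon u).$$

Therefore $\dot U\le-E/2+C(\delta^2+\varepsilon^2u^2)$.

Next, Jensen's inequality, Poincaré's inequality and (11) give

$$U\le\int f\,d(\rho-\sigma)+\int f(\sigma-1)\,dx\le2Dm+C\varepsilon\sqrt E\,(\sqrt E+u)\le C(E+\varepsilon^2u^2).$$

By Grönwall's inequality, $\limsup U\le C(\delta^2+\varepsilon^2u^2)$. In the other direction, Lemma 3.2(ii) and (11) give

$$U\ge\tfrac{19}{20}W_1(\rho,\sigma)+K/\varepsilon-Cu\sqrt K\ge V/2-C\varepsilon u^2 .$$

Thus $\limsup V\le C(\delta^2+\varepsilon u^2)$. Lemma 3.2 gives $W_1(\rho,\rho^*)\le V+C\sqrt{\varepsilon V}$, and (a) follows.

*(b)* It suffices to attain each of the two terms separately. For $v=ue_1$, the choice $\phi=ux_1$ and $\rho=\sigma\propto e^{\varepsilon ux_1}$ is an equilibrium. Its error is at least $\int x_1\,d\rho\ge c\varepsilon u$.

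For the exponential term, use polar coordinates in $(x_1,x_2)$ and let $s=u/C_1$, with $C_1$ a large constant. Fix a smooth $\chi_0$ with $0\le\chi_0'\le1$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[2,\infty)$. Put

$$\chi(r)=\chi_0\Big(s\log\frac1{4r}\Big),\qquad\psi=x_1\chi,\qquad j=\partial_2(x_2\chi)\,e_1-\partial_1(x_2\chi)\,e_2 .$$

The field $j$ is divergence-free with no boundary flux, and

$$\nabla\psi=(\chi+r\chi')\cos\theta\,e_r-\chi\sin\theta\,e_\theta,\qquad j=\chi\cos\theta\,e_r-(\chi+r\chi')\sin\theta\,e_\theta .$$

Since $-s\le r\chi'\le0$, we have $|\nabla\psi|\le1$, $|j|\le1$ and $|\nabla\psi-j|\le s$. Also $|\psi|\le s$. For $r\le r_0:=e^{-2/s}/4$, we have $\nabla\psi=e_1$.

Fix a nonzero smooth $a_0\ge0$ supported in the unit disc, with $|\nabla a_0|\le1$. Define

$$a=sr_0\,a_0\big((x_1,x_2)/r_0\big),\qquad A=\int a\,dx\ge e^{-C/u}.$$

Let $\sigma\propto e^{\varepsilon\psi}$ and $\rho=\sigma-\partial_1a$, so that $\rho=1+O(s)$. For $\varphi\in\mathrm{Lip}_1$,

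$$\int\varphi\,d(\rho-\sigma)=\int a\,\partial_1\varphi\,dx\le A,$$

with equality at $\varphi=\psi$. The field $v=\nabla\psi-j/\rho$ is $O(s)$, so $|v|\le u$ when $C_1$ is large. Its flux $\rho(v-\nabla\psi)=-j$ is divergence-free. By Lemma 5.2, $\rho$ is an equilibrium for the uniform target, with error at least $A$.

*(c)* Keep $\psi$, $j$ and $a$, and take $v=2(\nabla\psi-j)$. Let $h$ be the mean-zero solution of $\Delta h=\partial_1a$ with Neumann conditions. The reflected source is smooth on the torus, so its Fourier series gives $\|h\|_{C^2}\le r_0^{-C}$. Directly from its formula, $\|v\|_{C^1}\le r_0^{-C}$.

For any solution, integration by parts gives

$$\int\nabla h\cdot(v-\nabla\phi_t)\,dx=\int a\,(2-\partial_1\phi_t)\,dx\ge A .$$

Replacing $dx$ by $d\sigma_t$ on the left costs at most $r_0^{-C}\|\sigma_t-1\|_1$, and $\|\sigma_t-1\|_1\le\sqrt{2V}$ by Pinsker's inequality. Replacing $d\sigma_t$ by $d\rho_t$ costs at most $r_0^{-C}W_1(\rho_t,\sigma_t)$, because $\nabla\phi_t$ agrees at the two ends of an optimal coupling. Hence

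$$\frac d{dt}\int h\,d\rho_t\ge A-r_0^{-C}\big(V+\sqrt{2V}\big).$$

Since $\int h\,d\rho_t$ is bounded, $\limsup(V+\sqrt{2V})\ge Ar_0^{C}$. Therefore $\limsup W_1\ge\limsup V\ge e^{-C/u}$. ∎

## VIII. Conclusions

We showed that, in dimension $d\ge2$, the worst-case asymptotic error of the KL-regularized OT planner tends to exactly $D(u/(2-u))^2$ as $\varepsilon\to0$. The quadratic term in the bound of [1] is therefore unavoidable, even when the disturbance is everywhere much slower than the agents. Rigid rotation of a suitable target produces a lag of the same order. For the uniform target on a cube under small steady disturbances, the floor is exponentially small but positive.

These results concern the macroscopic flow with the KL penalty, and we do not claim that the constructed solutions are attracting. The exact constant for rigid rotations remains open, as does the validity of Theorem 7.1(a) for time-dependent disturbances.
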